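# Bounded Relative Error Importance Sampling: Which Exponential Families, and How Many Parameters?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study importance sampling of the tail probabilities of a real random variable with a density, using proposals from an exponential family. For one-parameter families we replace McLeish's sufficient condition for bounded relative error by a necessary and sufficient one. We then find the least number of parameters with which a single family serves a whole class of densities. This number is two for densities regularly varying at infinity with index below $-1$. It is three for log-concave densities, where an explicit family has relative error below $5.76$ per sample at every threshold. No finite number suffices for the Gumbel domain of attraction.

**Keywords:** rare event simulation, importance sampling, relative error, exponential family, domain of attraction, log-concave density, space-filling curve.

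## 1 Introduction

Let $X$ be a real random variable with density $f$, survivor function $\bar F=1-F$ and right endpoint $x_F\le\infty$. We want to estimate $p_t=P(X>t)$ for $t$ near $x_F$. The importance sampling (IS) density is taken from a $d$-parameter exponential family

$$f_\theta(x)=\frac{e^{\theta\cdot T(x)}g(x)}{m(\theta)},\qquad m(\theta)=\int e^{\theta\cdot T(x)}g(x)\,dx. \tag{1}$$

The statistic $T:\mathbb R\to\mathbb R^d$ and the carrier $g\ge0$ are arbitrary Borel functions, and $\theta$ ranges over the set where $0<m(\theta)<\infty$. With $X_1,\dots,X_n$ drawn independently from $f_\theta$, the estimator is $n^{-1}\sum_i I(X_i>t)f(X_i)/f_\theta(X_i)$. Put

$$R_t(\theta)=\frac1{p_t^2}\int_t^{x_F}\frac{f(x)^2}{f_\theta(x)}\,dx, \tag{2}$$

where $0/0=0$ and $c/0=\infty$ for $c>0$. When $R_t(\theta)$ is finite the estimator is unbiased, and its relative error (standard deviation over mean) is $\sqrt{(R_t(\theta)-1)/n}$.

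The closest earlier work is McLeish (2008). His Proposition 2 gives bounded relative error when $d=1$, $g=f$, $T$ is non-decreasing and $\tau-T\asymp\bar F$ near $x_F$ for some constant $\tau$. If $\tau-T\sim c\bar F$, the relative error tends to about $0.738n^{-1/2}$. His Propositions 4 and 5 give one-parameter families that serve all regularly varying densities in a restricted range of indices. He leaves open whether a single exponential family can serve the Gumbel maximum domain of attraction (MDA).

McLeish and Men (2015) obtain bounded relative error with generalized extreme value proposals, but the full generalized extreme value family is not of the form (1). Guyader and Touchette (2020) give necessary and sufficient conditions for the weaker property of logarithmic efficiency. Li, Reimann, Schorlepp and Stadler (2026) find the rate at which the relative error of the usual tilt diverges in Gaussian small-noise problems, and design better proposals for those problems. On finite sample spaces, Rauh (2011) studies the least dimension of an exponential family that comes within a given Kullback–Leibler divergence of every distribution.

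Here we first characterize the one-parameter families with bounded relative error, for arbitrary $T$ and $g$ (Proposition 1). In the setting of McLeish's Proposition 2, the criterion is that $T$ be bounded above and that its distribution be doubling at the upper bound (Corollary 1). We then determine how many parameters several classes of tails require (Propositions 2–4). In particular, the Gumbel question has a negative answer in every finite dimension. Nevertheless, one three-parameter family serves all normal, gamma, Weibull, lognormal and Pareto tails.

## 2 Canonical Statistics, Dimension and Bounded Relative Error

**Definition 1.** The family (1) has *bounded relative error* for $f$ if
$$\limsup_{t\uparrow x_F}\ \inf_\theta R_t(\theta)<\infty .$$
It has *vanishing relative error* if this upper limit equals $1$.

A simple example shows that $T$ need not follow $-\bar F$ closely.

**Example 1. (Powers of the survivor function)** Take $g=f$, $T=-\bar F^{\gamma}$ with $\gamma\ge1$, and $\theta=p_t^{-\gamma}$. Since $\bar F(X)$ is uniform, for every $t<x_F$
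$$R_t(\theta)\le\Gamma(1+1/\gamma)\int_0^1e^{v^\gamma}dv\le1+\frac{e-1}{\gamma+1}.$$

The relevant property turns out to be the following.

**Definition 2.** A distribution function $G$ is *doubling* if $G(0)=0$ and there is $K<\infty$ with $G(2y)\le KG(y)$ for all $y>0$.

A doubling $G$ is positive on $(0,\infty)$. The next result assumes that $g$ is a probability density. This loses nothing, since $g$ may be replaced by any member of the family. All proofs are in the appendix.

**Proposition 1.** *Let $d=1$ and let $g$ be a probability density. The family (1) has bounded relative error for $f$ if and only if, for some real $\tau$, one of the functions $S=\tau-T$ and $S=T-\tau$ satisfies both of the following conditions.*

*(i) The distribution function $G(y)=\int_{\{S\le y\}}g(x)\,dx$ is doubling.*

*(ii)* $\displaystyle\limsup_{t\uparrow x_F}\ \inf_{y>0}\ \frac{G(y)}{p_t^2}\int_t^{x_F}\frac{f(x)^2}{g(x)}\,e^{S(x)/y}\,dx<\infty.$

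The substance is the necessity of (i), which requires no regularity of $T$, $g$ or $f$. For monotone tilts of $f$ itself, (ii) is automatic.

**Corollary 1.** *Let $d=1$ and $g=f$, and let $T$ be non-decreasing on $(-\infty,x_F)$. Put $\tau=T(x_F-)$.*

*(a) The relative error is bounded if and only if $\tau<\infty$ and $G(y)=P(\tau-T(X)\le y)$ is doubling.*

*(b) The relative error vanishes if and only if, in addition, $G(2y)/G(y)\to1$ as $y\downarrow0$.*

*In both cases one may take $\theta=1/(\tau-T(t))$.*

McLeish's hypothesis gives $G(y)\asymp y$ near $0$, so his Proposition 2 is a special case of the sufficiency in (a).

We now turn to families that must be chosen before $f$ is known.

**Definition 3.** For a class $\mathcal C$ of densities, $d(\mathcal C)$ is the least $d$ for which a single family (1) has bounded relative error for every $f\in\mathcal C$. If there is no such $d$, then $d(\mathcal C)=\infty$. The parameter and the error bound may depend on $f$, but $T$ and $g$ may not.

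We use Karamata's theorem (Bingham, Goldie and Teugels (1987), Section 1.5) in the following form, with $\rho>0$. If $\phi$ is regularly varying at $\infty$ with index $-\rho-1$, then $\int_t^\infty\phi\sim t\phi(t)/\rho$. If $x_F<\infty$ and $\phi$ is regularly varying at $x_F$ (as a function of $x_F-x$) with index $\rho-1$, then $\int_t^{x_F}\phi\sim(x_F-t)\phi(t)/\rho$.

**Proposition 2 (Fréchet and Weibull MDA).** *The class of densities regularly varying at $\infty$ with index below $-1$ has $d(\mathcal C)=2$. So does the class of densities with a given finite right endpoint that are regularly varying there with index above $-1$.*

Thus some restriction on the index, as in McLeish's Propositions 4 and 5, is unavoidable with one parameter.

For light tails, the proposal must concentrate at an arbitrary location on an arbitrarily small scale, and it must not decay too fast. The Laplace densities do this, but they do not form an exponential family. We therefore replace $|x-u|$ by a squared Euclidean distance, in the spirit of Assouad's (1983) embeddings. The tool is the Sierpiński–Knopp curve. Its constant $4$ below is known; see Niedermeier, Reinhardt and Sanders (2002) and Haverkort and van Walderveen (2010).

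**Lemma 1.** *There is a map $H:\mathbb R\to[0,\infty)^2$ that carries Lebesgue measure to area and satisfies $|H(x)-H(y)|^2\le4|x-y|$.*

Let $\Phi$ be the standard normal distribution function. For $\mu\in\mathbb R^2$ and $\sigma>0$, define the probability density

$$f_{\mu,\sigma}(x)=\frac{\exp\{-|H(x)-\mu|^2/(2\sigma^2)\}}{2\pi\sigma^2\,\Phi(\mu_1/\sigma)\,\Phi(\mu_2/\sigma)},\qquad x\in\mathbb R. \tag{3}$$

This is the family (1) with $g=1$ and $T=(H_1,H_2,|H|^2)$. By Lemma 1,

$$f_{\mu,\sigma}(x)\ge\frac{e^{-|x-u|/a}}{4\pi a}\qquad\text{when }\mu=H(u),\ \sigma^2=2a. \tag{4}$$

**Proposition 3 (Log-concave densities).** *For every log-concave density $f$ and every $t<x_F$, some member of (3) satisfies*
$$\frac{f(x)I(x>t)}{p_t}\le4\pi e\,f_{\mu,\sigma}(x)\quad\text{for all }x.$$
*Its relative error is at most $\sqrt{(4\pi e-1)/n}<5.76\,n^{-1/2}$.*

On the logarithmic scale, the same family reaches into all three domains of attraction.

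**Corollary 2.** *The three-parameter exponential family $x^{-1}f_{\mu,\sigma}(\ln x)$, $x>0$, has bounded relative error for every $f$ with $x_F>0$ that satisfies one of the following conditions.*

*(a) $f$ is regularly varying at $\infty$ with index below $-1$.*

*(b) $x_F<\infty$ and $f$ is regularly varying at $x_F$ with index above $-1/2$.*

*(c) $y\mapsto f(e^y)$ is log-concave on a left neighbourhood of $\ln x_F$.*

Condition (c) covers every log-concave density with $x_F=\infty$, and the gamma, Weibull and lognormal densities of every shape.

The need for three parameters is one case of an exact trade-off. For $0<\alpha\le1$, let $\mathcal F_\alpha$ be the class of densities with

$$\limsup_{t\uparrow x_F}\ \inf_{a>0}\ \frac a{p_t^2}\int_t^{x_F}f(x)^2\exp\Big\{\Big(\frac{x-t}a\Big)^{\alpha}\Big\}dx<\infty. \tag{5}$$

Call $f$ a *von Mises density* if $f'<0$ near $x_F$ and $\bar Ff'/f^2\to-1$ at $x_F$. Such densities belong to the Gumbel MDA (Resnick (1987), Chapter 1).

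**Proposition 4.** *Let $0<\alpha\le1$.*

*(a) $d(\mathcal F_\alpha)=1+\lceil2/\alpha\rceil$.*

*(b) Suppose that $d<1+2/\alpha$, or that $\alpha=1$ and $T$ is differentiable almost everywhere. Then (1) has unbounded relative error for some von Mises density $f\in\mathcal F_\alpha$ with $x_F=\infty$. When $\alpha=1$, this density can be chosen log-concave.*

Taking $\alpha=1$ together with Proposition 3, and then letting $\alpha\downarrow0$, gives the following.

**Corollary 3 (Gumbel MDA).** *The class of log-concave densities has $d(\mathcal C)=3$, and no family (1) with an almost everywhere differentiable statistic serves it. The class of von Mises densities has $d(\mathcal C)=\infty$, and hence so does the class of all densities in the Gumbel MDA.*

So an irregular statistic such as the one in (3) cannot be avoided. The lower bounds in Proposition 4 rest on two lemmas. The first is a packing bound. Its proof borrows the device of adding a normal vector to a position vector from Minty (1962) and Dudley (1974).

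**Lemma 2.** *Let $d\ge2$ and $r,D,\Lambda\ge1$. Suppose that $z_i,\eta_i\in\mathbb R^d$, $1\le i\le N$, satisfy $|z_i|\le r$, $|\eta_i|\le\Lambda$ and*
$$\sum_{j=1}^N\exp\{\eta_i\cdot(z_j-z_i)\}\le D\quad\text{for every }i.$$
*Then $N\le C\Lambda^{(d-1)/2}$, where $C$ depends only on $d$, $r$ and $D$.*

**Lemma 3.** *Assume the hypotheses of Proposition 4(b), and let $B\ge1$. There are pairs $(a,t)$, with $a>0$ arbitrarily small and $t\in[0,1]$, for which no $\theta$ satisfies both*

$$\int_t^{t+a}\frac{dx}{f_\theta(x)}\le Ba^2\qquad\text{and}\qquad\int_t^2\frac{dx}{f_\theta(x)}\le\exp(Ba^{-\alpha}). \tag{6}$$

## 3 Examples

**Example 2. (Classical twists)** Let $g=f$ and $T(x)=x$. By Corollary 1, the relative error is unbounded for every $f$ with $x_F=\infty$. McLeish computed this for the exponential and normal densities. The same conclusion holds, for every $f$, for the hazard rate twist $T=-\ln\bar F$ of Juneja and Shahabuddin (2002).

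If $x_F<\infty$, then $T(x)=x$ gives bounded relative error exactly when $\bar F(x_F-2y)\le K\bar F(x_F-y)$ for some $K$ and all $y>0$. This holds throughout the Weibull MDA, whether or not the density is regularly varying.

**Example 3. (Vanishing relative error)** For any $f$, take $g=f$ and $T=-\exp(-1/\bar F)$. Then $G(y)=1/\ln(1/y)$ for small $y$. By Corollary 1(b), the limiting constant $0.738$ is replaced by $0$.

**Example 4. (Normal distribution)** Let $f$ be the standard normal density and $t>0$. Use (3) with $\mu=H(t)$ and $\sigma^2=2/t$. Since $f(t+y)\le f(t)e^{-ty}$, inequality (4) gives
$$R_t\le4\pi\Big(\frac{f(t)}{tp_t}\Big)^2\longrightarrow4\pi .$$
The relative error is therefore eventually below $3.41n^{-1/2}$. The tuning uses no estimate of $p_t$.

**Algorithm.** One replication from (3) is obtained as follows.

1. Draw $Z$ from $N(\mu,\sigma^2I_2)$ conditioned on $[0,\infty)^2$. Its coordinates are independent truncated normals.
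2. Follow the nested triangles containing $Z$ in the proof of Lemma 1. Each bisection gives one binary digit of the almost surely unique $X$ with $H(X)=Z$.
3. Return $f(X)I(X>t)$ divided by the truncated normal density at $Z$.

## 4 Conclusion

A one-parameter exponential family can have bounded relative error only if its statistic is essentially bounded on one side, with a doubling distribution at that bound. For non-decreasing tilts of $f$, this condition at the upper bound is also sufficient. The least numbers of parameters for whole classes are as follows.

| Class of densities | $d(\mathcal C)$ |
|---|---|
| Regularly varying at $\infty$, index below $-1$ | $2$ |
| Regularly varying at a given finite endpoint, index above $-1$ | $2$ |
| Log-concave | $3$ |
| $\mathcal F_\alpha$, $0<\alpha\le1$ | $1+\lceil2/\alpha\rceil$ |
| Gumbel MDA | $\infty$ |

These results concern a real variable and independent sampling from one member of the family. We do not claim that the constant $4\pi e$ is optimal.

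## 5 Appendix

The letters $c$ and $C$ denote positive constants whose values may change from line to line.

**Proof of Proposition 1.** Replacing $T$ by $\pm T$ plus a constant does not change the family.

*Sufficiency.* Take $T=-S$. Whenever $G(0)=0$,

$$m(1/y)=\int_0^\infty G(yv)e^{-v}dv\ge G(y)/e. \tag{7}$$

Doubling gives $G(yv)\le K\max(1,v)^{\log_2K}G(y)$, so $m(1/y)\le CG(y)$. Hence $R_t(1/y)$ is at most $C$ times the expression minimized in (ii).

*Necessity, Step 1: a matrix of divergences.* Choose $t_0<t_1<\cdots$ with $p_{t_j}=e^{-j}p_{t_0}$, and parameters $\theta_j$ with $R_{t_j}(\theta_j)\le C$. Let $h_j$ be the conditional density of $X$ on $I_j=(t_j,t_{j+1}]$, and put
$$M_{ij}=\int h_j\ln\frac{h_j}{f_{\theta_i}}\ge0 .$$
Jensen's inequality gives $e^{-M_{ij}}\le\int_{I_j}f_{\theta_i}$ and $e^{M_{ij}}\le\int h_j^2/f_{\theta_i}$. Therefore, for a constant $b>0$,

$$\sum_je^{-M_{ij}}\le1,\qquad M_{ij}\le2(j-i)+b\quad(j\ge i). \tag{8}$$

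The $\theta_i$ are not all equal, since otherwise $M_{0j}=M_{jj}\le b$ for all $j$, contrary to (8). If $\theta_i\ne\theta_0$, the finiteness of $M_{0j}$ and $M_{ij}$ shows that $T$ is $h_j$-integrable for $j\ge i$. Discard finitely many indices and renumber, so that $z_j=\int Th_j$ is finite for all $j\ge0$. Writing $m_i=m(\theta_i)$, we have

$$M_{ij}=\gamma_j-\theta_iz_j+\ln m_i, \tag{9}$$

where $\gamma_j$ is finite and does not depend on $i$. For $l\le i\le j\le k$, (8) and (9) give

$$|\theta_i-\theta_l|\,|z_k-z_j|=|M_{lk}-M_{lj}-M_{ik}+M_{ij}|\le4(k-l)+2b. \tag{10}$$

For all $i$ and $j$ they also give
$$(\theta_i-\theta_j)(z_i-z_j)=M_{ij}+M_{ji}-M_{ii}-M_{jj}\ge M_{ij}-2b .$$
By (8), for each $i$ there are at most $e^{2b+1}$ indices $j$ with $(\theta_i-\theta_j)(z_i-z_j)\le1$.

*Step 2: geometric growth.* For a positive integer $L$, let $A_n$ and $Z_n$ be the ranges (maximum minus minimum) of $\theta_i$ and $z_i$ over the block $nL\le i\le(n+1)L$. For $\lambda>0$, the numbers $w_i=\lambda\theta_i+z_i/\lambda$ of this block lie in an interval of length $\lambda A_n+Z_n/\lambda$.

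Since $(\theta_i-\theta_j)(z_i-z_j)\le(w_i-w_j)^2/4$, an interval of length $2$ contains $w_i$ for at most $e^{2b+1}$ indices. Taking the infimum over $\lambda$ yields
$$L+1\le e^{2b+1}\big(1+\sqrt{A_nZ_n}\big).$$
Fix $L$ so large that this forces $A_nZ_n\ge4(8L+2b)$ for all $n$. By (10), $A_nZ_{n+1}\le8L+2b$. Hence $A_n,Z_n>0$ and

$$A_{n+1}\ge4A_n,\qquad Z_{n+1}\le Z_n/4. \tag{11}$$

In particular, $z_j$ converges to a finite limit $\tau$. Subtract $\tau$ from $T$, so that $z_j\to0$. From now on $m$ refers to this statistic.

*Step 3: the normalizing constants.* Let $j$ lie in block $n\ge1$. Let $A^*$ be the range of $\theta_i$ over $(n-1)L\le i\le j$, and let $Z^*$ be the range of $z_i$ over $j\le i\le(n+2)L$. Then $A^*Z^*\le12L+2b$ by (10).

Since $A^*\ge A_{n-1}$ and $Z^*\ge Z_{n+1}$, summing the geometric series in (11) gives $|\theta_j-\theta_i|\le4A^*/3$ for all $i\le j$, and $|z_j|\le4Z^*/3$. Thus $(\theta_j-\theta_i)z_j$ is bounded over all pairs $i\le j$. By (9),
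$$M_{ij}=M_{jj}+(\theta_j-\theta_i)z_j+\ln(m_i/m_j)=\ln(m_i/m_j)+O(1)\qquad(i\le j).$$
Now (8) gives $m_{i+1}\ge cm_i$ and $\sum_{j\ge i}m_j\le Cm_i$. The second bound makes the tail sums decrease geometrically. So, for some $\delta>0$,

$$m_{i+1}\ge cm_i,\qquad m_j\le Ce^{-\delta(j-i)}m_i\quad(j\ge i). \tag{12}$$

We record a consequence for the proof of Proposition 2. As $z_j$ is bounded, every fixed parameter $\theta$ satisfies $\int h_j\ln(h_j/f_\theta)=M_{0j}+O(1)$. By Jensen's inequality and (12),

$$\int h_j^2/f_\theta\ge c_\theta e^{\delta j}\quad\text{for all }j,\text{ with }c_\theta>0. \tag{13}$$

*Step 4: doubling.* We have $m(\theta)\ge\int_{\{\theta T\ge0\}}g$, while $m_i\to0$. Hence, under $g$, $T$ is almost surely negative or almost surely positive. Changing the signs of $T$ and of all $\theta_i$ if necessary, assume that $S=-T>0$ almost surely, so that $G(0)=0$.

Now $m$ is positive and non-increasing, so $\theta_i\to\infty$. By (12) there is an integer $L_1$ with $\theta_j>\theta_i$ whenever $j\ge i+L_1$. If $i$ lies in block $n$ and $n$ is large, then $\theta_i\le\theta_0+4A_n/3\le2A_n$. The parameters in block $n+1$ are positive and have range at least $4A_n$, so one of them is at least $2\theta_i$. Consequently $\theta_{i+L_2}\ge2\theta_i$ for large $i$, where $L_2=2L+L_1$.

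Given a large $\theta$, let $i$ be the last index with $\theta_i\le\theta$. Then $2\theta<\theta_{i+1+L_2}$, and (12) gives a constant $c_1>0$ with

$$m(2\theta)\ge m_{i+1+L_2}\ge c_1m_i\ge c_1m(\theta). \tag{14}$$

We finish with a standard Tauberian argument (compare de Haan and Stadtmüller (1985)). Choose $r\ge1$ with $e^{-r}\le c_1/2$. Splitting at $S=r/\theta$ gives $m(2\theta)\le G(r/\theta)+e^{-r}m(\theta)$, so $G(r/\theta)\ge c_1m(\theta)/2$. For small $y$, (7) and repeated use of (14) now give
$$G(2y)\le e\,m(1/(2y))\le Cm(r/y)\le CG(y).$$
Since $0<G\le1$ on $(0,\infty)$, this proves (i).

For $t_i\le t<t_{i+1}$ we have $R_t(\theta_i)\le e^2R_{t_i}(\theta_i)$. Taking $y=1/\theta_i$ and using (7) proves (ii). ∎

**Proof of Corollary 1.** If $\theta\le0$, then $f_\theta$ gives $(t,x_F)$ probability at most $p_t$. The Cauchy–Schwarz inequality then gives $R_t(\theta)\ge1/p_t$.

(a) Suppose that the relative error is bounded. The case $S=T-\text{constant}$ of Proposition 1 is impossible, because the sufficiency proof would then give bounded $R_t$ with negative parameters. So $S$ is a constant minus $T$. Doubling forces the essential infimum of $S(X)$ to be $0$, so the constant is $T(x_F-)$.

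Conversely, let $G$ be doubling and put $y=S(t)=\tau-T(t)$. Then $y>0$ because $G(0)=0$. Monotonicity gives $G(y/2)\le p_t\le G(y)$, and $S\le y$ on $(t,x_F)$. At this $y$, the expression in (ii) is at most $eK$.

(b) Suppose that $G(2y)/G(y)\to1$. By monotonicity, $G(vy)/G(y)\to1$ for every $v>0$. With $y=S(t)\to0$ we get $p_t\sim G(y)$, and dominated convergence in (7) gives $Ee^{-S(X)/y}\sim G(y)$. For $0<\varepsilon<1$,
$$\int_t^{x_F}e^{S/y}f\le e^\varepsilon G(\varepsilon y)+e\{G(y)-G(\varepsilon y)\}=(e^\varepsilon+o(1))G(y).$$
Hence $R_t(1/y)\to1$.

Conversely, suppose that $R_t(\theta_t)\to1$. Then $\theta_t>0$ eventually, and $G$ is doubling by (a). Write $p=p_t$, and write $S(X)=q(U)$ with $U=\bar F(X)$ uniform and $q$ non-decreasing. Under $f_{\theta_t}$, the variable $U/p$ has a non-increasing density $w_t(v)$ proportional to $e^{-\theta_tq(pv)}$ on $(0,1/p)$.

By Cauchy–Schwarz, the $L^1$ distance from $w_t$ to $I(0<v<1)$ is at most $\sqrt{R_t(\theta_t)-1}$. Monotonicity then gives $w_t(v)\to1$ and $w_t(v')\to0$ whenever $0<v<1<v'$. Doubling implies $q(u/(2K))\le q(u)/2$, so
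$$\tfrac12\theta_tq(pv)\le\ln\frac{w_t(v/(2K))}{w_t(v)}\to0,\qquad\theta_tq(pv')\ge\ln\frac{w_t(v)}{w_t(v')}\to\infty .$$
Thus, for each $\lambda>1$, we have $q(\lambda u)>2q(u)$ for all small $u$. Take $u=\lambda G(y)$. Then $q(u)>y$, so $q(\lambda u)>2y$ and $G(2y)\le\lambda^2G(y)$ for small $y$. Let $\lambda\downarrow1$. ∎

**Proof of Proposition 2.** Conditioning a family on a half-line containing $(t,x_F)$ cannot increase $R_t$. The substitution $x\mapsto1/(x_F-x)$ preserves $R_t$ and the form (1), and it turns index $\rho-1$ at $x_F$ into index $-\rho-1$ at $\infty$. It is therefore enough to treat the first class.

Take $g(x)=1/x$ and $T(x)=(-\ln x,-1/x)$ on $x>0$. If $f$ has index $-\rho-1$, use $\theta=(\rho,t)$, so that $f_\theta(x)=t^\rho x^{-\rho-1}e^{-t/x}/\Gamma(\rho)$. Karamata's theorem gives

$$\frac{t^{-\rho}}{p_t^2}\int_t^\infty f(x)^2x^{\rho+1}dx\to\rho. \tag{15}$$

Hence $\limsup R_t(\theta)\le e\Gamma(\rho+1)$, and two parameters suffice.

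Now suppose that a one-parameter family has bounded relative error for the density $x^{-2}$ on $x>1$. Then (13) holds with $I_j=(t_0e^j,t_0e^{j+1}]$. The density $\tilde f(x)=\rho x^{-\rho-1}$, $x>1$, satisfies $\tilde f\ge ce^{-\rho j}h_j$ on $I_j$. So $\int_{I_j}\tilde f^2/f_\theta\ge c^2c_\theta e^{(\delta-2\rho)j}$. If $\rho\le\delta/2$, then $R_t(\theta)=\infty$ for $\tilde f$, whatever $t$ and $\theta$ are. ∎

**Proof of Lemma 1.** Take an isosceles right triangle with directed hypotenuse $AB$ and apex $O$. Assign to it a closed interval whose length equals its area, and send the endpoints of the interval to $A$ and $B$. The altitude from $O$ cuts the triangle into two similar triangles with hypotenuses $AO$ and $OB$. Assign these to the first and second halves of the interval, and repeat. This defines $H$ at all dyadic division points.

We prove the inequality at these points by induction on the depth. At depth zero it holds because $|AB|^2$ is four times the area. If $x$ and $y$ lie in the same half, apply the induction hypothesis to that half. Otherwise, $H(x)$ and $H(y)$ subtend an angle of at most $\pi/2$ at $O$, which is the image of the midpoint. Hence
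$$|H(x)-H(y)|^2\le|H(x)-O|^2+|O-H(y)|^2\le4|x-y| .$$

Extend $H$ by continuity. Each dyadic interval maps into its own triangle, whose area equals the length of the interval. The triangles of each generation tile the original one, and their diameters tend to zero. So $H$ carries length to area.

Apply this construction with $A=(2^n,0)$, $O=(0,0)$, $B=(0,2^n)$ and the interval $[-4^{n-1},4^{n-1}]$. After three bisections, the two middle triangles are the two halves of the triangle for $n-1$, with the same intervals and directions. The maps are therefore consistent, and together they define $H$ on $\mathbb R$. ∎

**Proof of Proposition 3.** Take $f$ upper semicontinuous, and let the log-concave density $h=fI(x\ge t)/p_t$ attain its maximum $1/a$ at $u$. We use the bound of Devroye (1984), $h(x)\le a^{-1}e^{1-|x-u|/a}$. To verify it, write $h(x)=e^{-v}/a$ at a point where $h(x)>0$. Log-concavity between $u$ and $x$ gives
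$$1\ge\frac{|x-u|}a\int_0^1e^{-vw}dw\ge\frac{|x-u|}{a(1+v)} .$$
Combining this bound with (4) gives $h\le4\pi ef_{\mu,\sigma}$. Hence $R_t=\int h^2/f_{\mu,\sigma}\le4\pi e$. ∎

**Proof of Corollary 2.** In case (c), apply Proposition 3 to the conditional density of $\ln X$ given $X>t$. For the other cases, (4) with $u=\ln t$ shows that the family contains a density which is at least $(4\pi ax)^{-1}(x/t)^{-1/a}$ on $x>t$.

In case (a), with index $-\rho-1$, take $a=1/\rho$. Then (15) gives $\limsup R_t\le4\pi$.

In case (b), with index $\rho-1$, take $a=\ln(x_F/t)$. Karamata's theorem gives
$$R_t\le\frac{4\pi e\,a\,x_F}{p_t^2}\int_t^{x_F}f^2\longrightarrow\frac{4\pi e\rho^2}{2\rho-1}.\qquad∎$$

**Proof of Lemma 2.** The hypothesis has two consequences. First, $\eta_i\cdot(z_i-z_j)\ge-\ln D$ for all $i,j$. Second, for each $i$ and each real $k$, at most $De^k$ indices $j$ satisfy $\eta_i\cdot(z_i-z_j)\le k$. If some $|\eta_i|\le1$, the second fact gives $N\le De^{2r}$. So assume that all $|\eta_i|>1$.

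Fix $\lambda\ge1$ and consider the indices with $\lambda<|\eta_i|\le2\lambda$. To each one attach the tube of points within distance $1$ of the segment
$$\{\sqrt\lambda\,z_i+v\eta_i/\sqrt\lambda:\ 1\le v\le2\}.$$
Each tube has volume at least $c\sqrt\lambda$ and lies in the ball of radius $(r+5)\sqrt\lambda$ about the origin.

Suppose that tubes $i$ and $j$ meet. For some $v,v'\in[1,2]$, the vectors $x=\sqrt\lambda(z_i-z_j)$ and $y=(v\eta_i-v'\eta_j)/\sqrt\lambda$ then satisfy $|x+y|\le2$. Thus
$$v\,\eta_i\cdot(z_i-z_j)+v'\,\eta_j\cdot(z_j-z_i)=x\cdot y\le|x+y|^2/4\le1 .$$
By the first fact, $\eta_i\cdot(z_i-z_j)\le1+2\ln D$. By the second, each tube meets at most $eD^3$ tubes.

Comparing volumes, there are at most $C\lambda^{(d-1)/2}$ such indices. Sum this over $\lambda=1,2,4,\ldots$ below $\Lambda$. ∎

**Proof of Lemma 3.** Suppose instead that, for all small $a$ and all $t\in[0,1]$, some $\theta=\theta(t,a)$ satisfies (6). Then $f_\theta$ and $1/f_\theta$ are integrable on $[t,2]$, and hence so is $\ln f_\theta$. Taking $t=0$, fix a parameter $\theta^*$ for which $\beta=\ln f_{\theta^*}$ is integrable on $[0,2]$.

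*Step 1: the size of the parameter.* Define the linear spaces
$$V_t=\{\eta:\eta\cdot T\in L^1[t,2]\},\qquad V_t^0=\{\eta:\eta\cdot T\text{ is a.e. constant on }[t,2]\}.$$
Both increase with $t$. They are therefore constant, equal to $V$ and $V^0$ say, on some interval $[t_0,t_1]\subset[0,1]$ with $t_0<t_1$. Let $W$ be the orthogonal complement of $V^0$ in $V$. The projection $\tilde T$ of $T$ onto $W$ is integrable on $[t_0,2]$.

For $t\in[t_0,t_1]$ we have $\theta(t,a)-\theta^*\in V$. If $\eta$ is the projection of this vector onto $W$, then for some constant $\nu$,
$$\ln f_{\theta(t,a)}=\beta+\eta\cdot\tilde T+\nu\quad\text{a.e. on }[t_0,2].$$
Since $e^{|\ln f_\theta|}\le f_\theta+1/f_\theta$, Jensen's inequality and (6) give
$$\int_{t_1}^2|\ln f_{\theta(t,a)}|\le2\ln\{1+\exp(Ba^{-\alpha})\}.$$
The map $(\eta,\nu)\mapsto\int_{t_1}^2|\eta\cdot\tilde T+\nu|$ is a norm on the finite-dimensional space $W\times\mathbb R$. Therefore, uniformly in $t\in[t_0,t_1]$ and small $a$,

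$$|\eta|\le Ca^{-\alpha}. \tag{16}$$

*Step 2: averaging.* Let $J_j\subset[t_0,2]$ be disjoint intervals of length $a$, one of which is $J_i=[t,t+a)$. Let $\beta_j$ and $z_j$ be the averages of $\beta$ and $\tilde T$ over $J_j$. Jensen's inequality, $\int f_\theta=1$ and (6) give
$$a\sum_je^{\beta_j+\eta\cdot z_j+\nu}\le1,\qquad a\,e^{-\beta_i-\eta\cdot z_i-\nu}\le Ba^2 .$$
Multiplying these,

$$\sum_j\exp\{\beta_j-\beta_i+\eta\cdot(z_j-z_i)\}\le B. \tag{17}$$

*Step 3: the case $d<1+2/\alpha$.* Since $2<1+2/\alpha$, we may add zero coordinates and assume $d\ge2$. Place $\lfloor(t_1-t_0)/a\rfloor$ consecutive intervals $J_j$ in $[t_0,t_1]$. By integrability and Markov's inequality, at least half of them satisfy $|\beta_j|+|z_j|\le r$, where $r\ge1$ does not depend on $a$.

Keep only these intervals, and let $\eta_i$ be the vector $\eta$ belonging to the left endpoint of $J_i$. By (16) and (17), Lemma 2 applies with $D=Be^{2r}$ and $\Lambda=Ca^{-\alpha}$. It gives $1/a\le Ca^{-\alpha(d-1)/2}$. This is false for small $a$, because $\alpha(d-1)<2$.

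*Step 4: the case $\alpha=1$ with $T$ differentiable almost everywhere.* Fix a Lebesgue point $t\in(t_0,t_1)$ of $\beta$ at which $T$ is differentiable, and fix an integer $k>B$. Take $J_j=[t+ja,t+(j+1)a)$ for $|j|\le k$, and $i=0$.

As $a\to0$, we have $\beta_j\to\beta(t)$ and $z_j+z_{-j}-2z_0=o(a)$. By (16), the product of the terms $j$ and $-j$ in (17) tends to $1$, so their sum is at least $2-o(1)$. Hence $2k\le B$, a contradiction. ∎

**Proof of Proposition 4.** *(b) Construction.* We define a continuous positive function $s$ on $[3,\infty)$, starting from $s(3)=1$. Suppose that $s$ has been defined up to $3n$, where $n\ge1$. Apply Lemma 3 with $B=30n/\alpha$, with $[0,2]$ translated to $[3n+1,3n+3]$. This gives $t_n\in[3n+1,3n+2]$ and $a_n>0$, which we take so small that $a_n^\alpha(a_n+2)^{1-\alpha}\le s(3n)/2$.

Let $s$ fall linearly from $s(3n)$ to $a_n$ on $[3n,t_n]$, and put
$$s(x)=a_n\Big(1+\frac{x-t_n}{na_n}\Big)^{1-\alpha},\qquad t_n\le x\le3n+3 .$$
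Then $s(3n+3)\le s(3n)/2$, and $s\le s(3n)$ on $[3n,\infty)$. On the $n$th block, $|s'|\le\max\{s(3n),1/n\}$. Thus $s\to0$ and $s'\to0$.

Let $f(x)=c\exp\{-\int_3^xdy/s(y)\}$ for $x\ge3$, normalized to be a density. Since $(sf)'=(s'-1)f$ almost everywhere,

$$s(t)f(t)=\int_t^\infty(1-s')f\sim p_t. \tag{18}$$

As $f'=-f/s$, this shows that $f$ is a von Mises density. If $\alpha=1$, then $s$ is non-increasing and $f$ is log-concave.

*Membership of $\mathcal F_\alpha$.* The function $\omega(a,y)=a^\alpha(a+y)^{1-\alpha}$ is non-decreasing in each argument. We claim that $s(t+y)\le\omega(s(t),y)$ for all $t\ge3$ and $y\ge0$.

Let $t\in[3n,3n+3]$. If $t_n\le t\le t+y\le3n+3$, the claim follows from
$$s(t+y)=s(t)\Big(1+\frac y{na_n+t-t_n}\Big)^{1-\alpha},\qquad na_n+t-t_n\ge s(t).$$
The other cases follow from this one and the monotonicity of $\omega$, because $s$ decreases on $[3n,t_n]$ and $s\le s(3n+3)$ beyond $3n+3$.

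With $a=s(t)$, integrating $1/\omega$ gives
$$f(t+y)\le f(t)\exp\Big\{-\frac{(1+y/a)^\alpha-1}\alpha\Big\}\le e^{1/\alpha}f(t)\,e^{-(y/a)^\alpha}.$$
Together with (18), this proves (5).

*Unbounded relative error.* For large $n$, (18) gives $f(t_n)/p_{t_n}\ge1/(2a_n)$. The formula for $s$ gives $f\ge f(t_n)/e$ on $[t_n,t_n+a_n]$, and $f\ge f(t_n)\exp(-2na_n^{-\alpha}/\alpha)$ on $[t_n,3n+3]$. So $R_{t_n}(\theta)\le n$ would imply
$$\int_{t_n}^{t_n+a_n}\frac1{f_\theta}\le4e^2na_n^2,\qquad\int_{t_n}^{3n+3}\frac1{f_\theta}\le4n\exp(4na_n^{-\alpha}/\alpha).$$
These bounds imply the translated form of (6) with $B=30n/\alpha$, contrary to the choice of $(a_n,t_n)$. Hence $\inf_\theta R_{t_n}(\theta)\ge n$ for all large $n$.

*(a)* Part (b) gives $d(\mathcal F_\alpha)\ge1+\lceil2/\alpha\rceil$. For the reverse inequality, put $k=\lceil2/\alpha\rceil$. By Milne (1980), there is a measure-preserving map $\Pi:[0,1]\to[0,1]^k$ with $|\Pi(x)-\Pi(y)|^2\le\kappa|x-y|^{2/k}$ for some constant $\kappa$. Define
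$$\Pi_n(x)=n^{1/k}\{\Pi(\tfrac12+x/n)-\Pi(\tfrac12)\},\qquad|x|\le n/2 .$$
These maps satisfy the same Hölder bound, and $\int\phi(\Pi_n(x))\,dx\le\int_{\mathbb R^k}\phi$ for every continuous $\phi\ge0$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a map $\Pi_\infty:\mathbb R\to\mathbb R^k$. The limit has both properties, the second by Fatou's lemma.

Take $g=1$ and $T=(\Pi_\infty,|\Pi_\infty|^2)$, which has $k+1$ components. The member proportional to $\exp\{-|\Pi_\infty(x)-\Pi_\infty(t)|^2/(\kappa a^{2/k})\}$ has normalizing constant at most $(\pi\kappa)^{k/2}a$. Since $2/k\le\alpha$, this member satisfies, for $x>t$,
$$\frac1{f_\theta(x)}\le(\pi\kappa)^{k/2}a\exp\Big\{\Big(\frac{x-t}a\Big)^{2/k}\Big\}\le e(\pi\kappa)^{k/2}a\exp\Big\{\Big(\frac{x-t}a\Big)^{\alpha}\Big\}.$$
By (5), the relative error is bounded for every $f\in\mathcal F_\alpha$. ∎
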